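# Nine Buses per Area: A Sharp Threshold for Disturbance Amplification and Equilibrium-Learning in Linearized Semi-Local Voltage Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— In semi-local voltage control, a power network is divided into communication areas, each of which regulates its own voltages. The outcome is a generalized Nash equilibrium (GNE). We ask how much this equilibrium can amplify a disturbance, under linearized power flow, box limits and convex differentiable costs. The worst case over reactances, limits and costs is governed by $\lambda=(\sqrt n-1)/2$, where $n$ bounds the number of buses per area. On radial networks with $K$ connected areas, the worst-case maximum-norm gain from target voltages to equilibrium voltages is exactly $(1+\lambda)(1+\lambda+\dots+\lambda^{K-1})$. It is bounded for $n\le 8$, equal to $2K$ for $n=9$, and exponential in $K$ for $n\ge10$. The same threshold appears on meshed networks. For $n\le8$ the GNE is always unique, and for $n=9$ it need not be. For $n\le 9$, a set-point algorithm with no communication between areas converges to a GNE without any monotonicity assumption, provided its convex subproblems are solved exactly. For $n=10$, computing a GNE of a meshed network to a fixed accuracy is PPAD-hard.

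## I. INTRODUCTION

Distributed energy resources (DERs) regulate voltage by adjusting their reactive power (VAR) injections. Network-wide optimization of the injections needs a connected communication network, whereas local control needs none [3], [4]. Zhang, Shi, Zhu and Başar [1] introduced a model for the cases in between. The buses are partitioned into communication areas, and each area minimizes its own cost while taking the neighboring voltages as given. They proved that this game has a GNE. They also established uniqueness, and convergence of an ADMM-type learning algorithm, under monotonicity assumptions.

Later guarantees for related multi-area games are also conditional on the instance. For the game in which an area takes the other areas' injections as given, [2] characterizes uniqueness by a P-matrix condition and proves convergence under strong monotonicity. The multi-area feedback controllers of [5], [6] are shown to be stable under regularity or weak-coupling conditions. The efficiency loss caused by strategic single-bus controllers is analyzed in [7], and uncoordinated optimization with external network equivalents is evaluated by simulation in [8].

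These results leave a basic question open. *Can an area, in optimizing its own voltages, pass on a larger disturbance than it received?* If it can, a feeder of such areas behaves like a string-unstable vehicle platoon [9]. We show that, in the worst case, the answer depends only on the number of buses in the area. To our knowledge, neither this question nor any threshold on area size has been studied for this game.

The paper makes three contributions:

i) We determine the exact worst-case gain of the GNE on radial networks, for every area size $n$ and every number of areas $K$ (Theorem 1). For $n\ge10$, partial communication can be exponentially worse than no communication, or no control (Corollary 1).

ii) On arbitrary networks, we prove uniqueness and a sharp gain bound for $n\le8$ (Theorem 2), and we give a convergent learning algorithm for $n\le9$ (Theorem 3). No monotonicity is assumed.

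iii) We prove that finding an approximate GNE of a meshed network is PPAD-hard for $n=10$ (Theorem 4).

The closest analytical results concern domain decomposition. In [10], a maximum principle gives convergence of the overlapping Schwarz method for unconstrained elliptic control. In [11], sensitivities of a centralized optimum are shown to decay with graph distance. Our areas do not overlap, their controls saturate, and our gain bounds involve no condition number. The main estimate combines an energy identity with a discrete form of Kato's inequality [12].

## II. MODELING AND PROBLEM FORMULATION

This section recalls the model of [1], allowing meshed as well as radial networks.

### A. Voltage control problem

Let $(\mathcal N,\mathcal E)$ be a connected graph with reference bus 0 and remaining buses $\mathcal N_p=\{1,\dots,N\}$. The network is *radial* if this graph is a tree. Line $(i,j)$ has reactance $x_{ij}>0$ and weight $b_{ij}=1/x_{ij}$. With $\mathbf B$ the reduced weighted Laplacian, the linearized power flow is

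$$\mathbf B\mathbf v=\mathbf q+\mathbf w. \tag{1}$$

The vector $\mathbf w$ is the sum of a load term and $v_0\mathbf B\mathbf 1$, where $v_0$ is the reference voltage. Injection $q_j$ lies in a compact interval $\mathcal Q_j$, which is $\{0\}$ at a bus without a DER. A state $(\mathbf v,\mathbf q)$ is *feasible* if it satisfies (1) and these limits. Given a target $\boldsymbol\mu$, the network-wide cost is

$$\frac\gamma2\|\mathbf v-\boldsymbol\mu\|_2^2+\sum_j C_j(q_j). \tag{2}$$

**Assumption 1.** *We have $\gamma>0$, and each $C_j$ is convex and continuously differentiable on $\mathcal Q_j$.*

Assumption 1 is in force throughout, and $\|\cdot\|$ without a subscript is the maximum norm.

### B. Communication areas and the game

The set $\mathcal N_p$ is partitioned into connected areas $\mathcal K_1,\dots,\mathcal K_K$, each with at most $n$ buses. A *tie line* joins two different areas. Given the outside voltages $\mathbf v_{-k}$, area $k$ solves

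$$\min_{\mathbf v_k,\mathbf q_k}\ \frac\gamma2\|\mathbf v_k-\boldsymbol\mu_k\|_2^2+\sum_{j\in\mathcal K_k}C_j(q_j)\quad\text{s.t.}\quad \mathbf B_{k,k}\mathbf v_k=\mathbf q_k+\mathbf w_k-\mathbf B_{k,-k}\mathbf v_{-k},\ \ q_j\in\mathcal Q_j. \tag{3}$$

Its unique solution is the *best response* $(\hat{\mathbf v}_k,\hat{\mathbf q}_k)$. A feasible state is an *$\epsilon$-GNE* if $\|\mathbf v_k-\hat{\mathbf v}_k\|\le\epsilon$ for all $k$, and a *GNE* if this holds with $\epsilon=0$.

Let $\tilde{\mathbf B}=\mathrm{diag}\{\mathbf B_{k,k}\}$ and $\boldsymbol\theta=\tilde{\mathbf B}^{-1}(\mathbf v-\boldsymbol\mu)$. The optimality conditions of (3) show that a feasible state is a GNE if and only if

$$[\nabla C_j(q_j)+\gamma\theta_j](q'-q_j)\ge0\qquad\forall q'\in\mathcal Q_j,\ \forall j\in\mathcal N_p. \tag{4}$$

This is a continuous variational inequality in $\mathbf q$ on a compact box, so a GNE exists [1, Theorem 1].

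## III. DISTURBANCE AMPLIFICATION AT THE EQUILIBRIUM

We now compare equilibria of two instances that differ only in $\mathbf w$ and $\boldsymbol\mu$. Differences are denoted by $\Delta$, and $\bar{\boldsymbol\mu}=\mathbf B^{-1}\mathbf w-\boldsymbol\mu$ is the voltage mismatch without control. Define

$$\lambda=\frac{\sqrt n-1}{2},\qquad \Gamma(n,K)=(1+\lambda)(1+\lambda+\dots+\lambda^{K-1}).$$

Note that $\lambda<1$ for $n\le8$, $\lambda=1$ for $n=9$, and $\lambda>1$ for $n\ge10$.

### A. The gain of one area

For a function $z$ on $\mathcal N$, let $(Lz)_i=\sum_{j\sim i}b_{ij}(z_i-z_j)$, where the neighbors $j$ may include bus 0. We write $\mathbf z$ for its restriction to $\mathcal N_p$. The maximum principle is used in the following standard form.

**Lemma 1.** *(a) If $Lz\ge0$ on $\mathcal R\subseteq\mathcal N_p$ and $z\ge c$ at every outside neighbor of $\mathcal R$, then $z\ge c$ on $\mathcal R$. (b) If $\|\mathbf z\|>|z_0|$, then some bus $a$ has $|z_a|=\|\mathbf z\|$ and $z_a(Lz)_a>0$.*

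**Proof.** Every nonempty subset of $\mathcal N_p$ has an outside neighbor. If (a) failed, applying this to the minimizers of $z$ in $\mathcal R$ would give a bus of $\mathcal R$ with $Lz<0$. For (b), change the sign of $z$ if necessary and apply it to the set where $z=\|\mathbf z\|$. ∎

Given two equilibria and any scalar $z_0$, put

$$\mathbf p=\Delta\mathbf q,\quad \boldsymbol\xi=\Delta\boldsymbol\theta,\quad \mathbf z=\mathbf B^{-1}\mathbf p+z_0\mathbf 1,\quad \mathbf d=\Delta\bar{\boldsymbol\mu}-z_0\mathbf 1 .$$

Then

$$(Lz)_i=p_i,\qquad (\tilde{\mathbf B}\boldsymbol\xi)_i=z_i+d_i,\qquad p_i\xi_i\le0. \tag{5}$$

The last relation follows by adding the two inequalities (4) and using convexity of $C_i$.

**Lemma 2.** *Suppose (5) holds at the buses of one area, with $|d_i|\le\delta$ there and $|z_j|\le U$ at all outside neighbors. If a bus $a$ of the area has $z_a\xi_a\le0$, then*

$$|z_a|\le\lambda U+(1+\lambda)\delta .$$

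**Proof.** Choose signs $\sigma_i\in\{\pm1\}$ with $\sigma_i\xi_i\le0$ and $\sigma_az_a=|z_a|=:M$, and put $s_i=\sigma_iz_i$. Let $y_i=z_i+U\sigma_i$ in the area and $y_i=0$ elsewhere.

For $i$ in the area, $\sigma_iy_i=\sigma_iz_i+U$, and $\sigma_iy_j\le\sigma_iz_j+U$ for every neighbor $j$. Hence $\sigma_i(\tilde{\mathbf B}\mathbf y)_i=\sigma_i(Ly)_i\ge\sigma_ip_i$. Multiplying by $|\xi_i|=-\sigma_i\xi_i$ gives $\xi_i(\tilde{\mathbf B}\mathbf y)_i\le\xi_ip_i\le0$. Summing over the area,

$$0\ge\mathbf y^T\tilde{\mathbf B}\boldsymbol\xi=\sum_i(s_i+U)(s_i+\sigma_id_i).$$

Each term is at least $-(U+\delta)^2/4$, and the term of $a$ is at least $(M+U)(M-\delta)$. Therefore

$$(M+U)(M-\delta)\le\frac{n-1}{4}(U+\delta)^2. \tag{6}$$

Completing the square gives $2M+U-\delta\le\sqrt n\,(U+\delta)$, which is the claim. ∎

All our lower bounds use an area that attains this estimate. A *relay area* with $n\ge2$ buses consists of a DER bus $a$, a hub, and $n-2$ buses attached only to the hub. Only $a$ has a DER, and all VAR costs are zero. Lines inside the area have weight 1. The hub is also joined to one or two outside *input* buses, with total weight $\kappa$ split equally. Every other line leaving the area starts at $a$.

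Networks of relay areas will carry no load. We measure their voltages from the nominal value, since adding a constant to $\mathbf v$, $v_0$ and $\boldsymbol\mu$ does not change the game.

Let $\bar v$ be the mean input voltage, and let the target equal $m$ throughout the area. The $n-1$ buses without a DER all have voltage $(\kappa\bar v+v_a)/(\kappa+1)$, and $q_a$ is an increasing affine function of $v_a$. Minimizing (3) over $v_a$ gives

$$\hat v_a=(1+g)m-g\bar v,\qquad g=\frac{(n-1)\kappa}{(\kappa+1)^2+n-1}, \tag{7}$$

projected onto the interval that $\mathcal Q_a$ allows. For $\kappa=\sqrt n$ we get $g=\lambda$. Physically, the DER pushes its own voltage away from the target to help the other $n-1$ buses, and the next area sees that voltage.

### B. Radial networks

**Theorem 1.** *[Exact worst-case gain] On a radial network with $K$ areas of at most $n$ buses, any two equilibria satisfy*

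$$\|\mathbf B^{-1}\Delta\mathbf q\|\le\Gamma(n,K)\,\|\Delta\bar{\boldsymbol\mu}\|. \tag{8}$$

*In particular, $\|\Delta\mathbf v\|\le\Gamma(n,K)\|\Delta\boldsymbol\mu\|$ if only the target changes. If only the reference voltage changes, then*

$$\|\Delta\mathbf v\|\le\max\{1,\lambda\}^K\,|\Delta v_0|. \tag{9}$$

*Each bound is attained for every $n$ and $K$.*

Lemma 2 cannot simply be iterated, because a disturbance may be reflected between areas or return from a side branch. The proof shows that each tie line contributes at most one further factor of $\lambda$.

**Proof.** Let $\delta=\|\mathbf d\|$, $u_0=|z_0|$, and $u_\ell=\max\{u_{\ell-1},\ \lambda u_{\ell-1}+(1+\lambda)\delta\}$. We show that (5) implies $\|\mathbf z\|\le u_K$. The choice $z_0=0$ then gives (8). The choice $z_0=\Delta v_0$ gives (9), since in that case $\mathbf d=\mathbf 0$ and $\mathbf z=\Delta\mathbf v$.

*Step 1: a minimal counterexample.* By (5), we can choose signs with $\sigma_ip_i\ge0\ge\sigma_i\xi_i$ at every bus of $\mathcal N_p$. Put $s_i=\sigma_iz_i$. We may assume $\|\mathbf z\|>u_0$, so Lemma 1(b) gives a bus with $s_i=\|\mathbf z\|$. Delete bus 0 and root the component of this bus at it.

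Call a bus a *head* if it is the root or its sign differs from that of its parent. Write $h^-$ for the parent of $h$. Let $\ell(h)$ be one plus the number of tie lines in the subtree of $h$. The areas are connected, so $\ell(h)\le K$. It suffices to prove $s_h\le u_{\ell(h)}$ for every head $h$.

Suppose this fails. Among the violating heads, choose $a$ with the smallest $\ell(a)$, then the largest $s_a$, then the greatest depth. Put $M=s_a$ and $U=u_{\ell(a)-1}$. Then $M>U\ge|z_0|$ and $M>\delta$. Every head $h\ne a$ in the subtree of $a$ satisfies

$$s_h<M,\qquad\text{and}\qquad s_h\le U\ \text{ if }\ \ell(h)<\ell(a). \tag{10}$$

In the subtree of $a$, cut every tie line. Also cut the line $(h^-,h)$ above each head $h\neq a$ for which

$$s_{h^-}\ge M\qquad\text{or}\qquad\big(s_{h^-}\ge-U\ \text{ and }\ s_h\le U\big). \tag{11}$$

Let $\mathcal W$ be the remaining component of $a$. It lies in one area.

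*Step 2: if $i\in\mathcal W$ has a child $j$ across a tie line, then $\sigma_iz_j\ge-U$.* If $j$ is a head, then $\ell(j)<\ell(a)$, and $\sigma_iz_j=-s_j\ge-U$ by (10).

Otherwise, let $\mathcal R$ be the maximal connected set of equal sign that contains $i$ and $j$. Its top bus $h$ is a head on the path from $a$ to $i$, so $h\in\mathcal W$. By symmetry, take the sign to be $+1$, so that $Lz\ge0$ on $\mathcal R$.

Apart from $h^-$, each outside neighbor of $\mathcal R$ is either bus 0 or a head $h'$ whose parent lies in $\mathcal R$. The subtree of such an $h'$ omits the tie line $(i,j)$, so $z_{h'}=-s_{h'}\ge-U$ by (10). Also $z_0\ge-U$.

If $z_h\ge-U$, Lemma 1(a) on $\mathcal R\setminus\{h\}$ gives $z_j\ge-U$. If $z_h<-U$, then $h\ne a$ and the line above $h$ was not cut. By (11), $z_{h^-}=-s_{h^-}>U$, and Lemma 1(a) on $\mathcal R$ again gives $z_j\ge-U$.

*Step 3: a test vector.* Let $y_i=\sigma_i(\min\{s_i,M\}+U)$ on $\mathcal W$ and $y_i=0$ elsewhere. We claim that $\sigma_i(Ly)_i\ge0$ at every bus $i$ of the area containing $\mathcal W$. There are three cases.

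(a) Let $i\notin\mathcal W$, and let $j\in\mathcal W$ be a neighbor. Either $j=a$ and $i=a^-$, or $i$ is a head separated from its parent $j$ by (11). In both cases $\sigma_i=-\sigma_j$ and $s_j\ge-U$. Thus $\sigma_iy_j\le0=\sigma_iy_i$.

(b) Let $i\in\mathcal W$ and $s_i\ge M$. By (10), $i$ is either $a$ or not a head. By (11), all lines from $i$ to children of opposite sign are cut. So every neighbor of $i$ in $\mathcal W$ has sign $\sigma_i$. Hence $\sigma_iy_j\le M+U=\sigma_iy_i$ for every neighbor $j$.

(c) Let $i\in\mathcal W$ and $s_i<M$, so that $\sigma_iy_i=\sigma_iz_i+U$. It suffices to show $\sigma_iy_j\le\sigma_iz_j+U$ for every neighbor $j$, because then $\sigma_i(Ly)_i\ge\sigma_ip_i\ge0$.

- If $j\in\mathcal W$ and $s_j<M$, this holds since $y_j=z_j+U\sigma_j$.
- If $j\in\mathcal W$ and $s_j\ge M$, it holds since $\sigma_j=\sigma_i$ by (b).
- If $j\notin\mathcal W$, we need $\sigma_iz_j\ge-U$. As $i\ne a$, the bus $j$ is bus 0, a child across a tie line, or a head cut off with $s_j\le U$. The first and last cases are immediate, and the second is Step 2.

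*Step 4: the contradiction.* Step 3 and $\sigma_i\xi_i\le0$ give

$$0\ge\mathbf y^T\tilde{\mathbf B}\boldsymbol\xi=\sum_{i\in\mathcal W}(\min\{s_i,M\}+U)(s_i+\sigma_id_i).$$

Terms with $s_i\ge M$, including that of $a$, are at least $(M+U)(M-\delta)>0$. The others are at least $-(U+\delta)^2/4$. So (6) holds, and $M\le\lambda U+(1+\lambda)\delta\le u_{\ell(a)}$. This contradicts the choice of $a$.

*Step 5: sharpness.* For $n\ge2$, form a *relay chain* of $K$ relay areas with $\kappa=\sqrt n$ and wide VAR limits. The single input of area $k$ is the DER bus $a_{k-1}$ of the previous area, where $a_0$ is bus 0. By (7), the recursion

$$v_{a_k}=(1+\lambda)m_k-\lambda v_{a_{k-1}} \tag{12}$$

defines a GNE. We compare it with the zero state, which is a GNE for $v_0=0$ and $\boldsymbol\mu=\mathbf 0$.

Taking $v_0=0$ and $m_k=(-1)^k\delta$ gives $|v_{a_K}|=\Gamma(n,K)\delta$. Taking all $m_k=0$ gives $|v_{a_K}|=\lambda^K|v_0|$. When $\lambda\le1$, a network without DERs attains (9). When $n=1$, zero costs and wide limits give $\mathbf v=\boldsymbol\mu$, which attains (8). ∎

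The theorem also bounds the efficiency of the GNE when VAR is free.

**Corollary 1.** *Let $C_j\equiv0$ and $n,K\ge2$. On a radial network, the cost (2) of the GNE is at most $N(1+\Gamma(n,K))^2$ times the optimum. There is a radial instance with $K$ areas of $n$ buses in which this cost is*

- *at least $\lambda^{2K-2}/4$ times the cost of the feasible choice $\mathbf q=\mathbf 0$, and*
- *at least $\lambda^{2K-2}/(16K)$ times the GNE cost when every bus is its own area.*

**Proof.** An optimal state $(\mathbf v',\mathbf q')$ is a GNE for the target $\mathbf v'$. By (8), the GNE for the target $\boldsymbol\mu$ has $\|\mathbf v-\boldsymbol\mu\|\le(1+\Gamma(n,K))\|\mathbf v'-\boldsymbol\mu\|$. This gives the upper bound.

For the lower bounds, take the relay chain with $v_0=0$, $m_1=1$, and $m_k=0$ for $k>1$. Omit the factor $\gamma/2$. By (12), the GNE costs at least $(1+\lambda)^2\lambda^{2K-2}\ge n\lambda^{2K-2}/4$, while $\mathbf q=\mathbf 0$ costs $n$. With single-bus areas, (8) gives $\|\mathbf v\|\le1$, so the cost is at most $4nK$. ∎

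### C. Meshed networks

**Theorem 2.** *On any connected network with $n\le8$, the GNE is unique and*

$$\|\mathbf B^{-1}\Delta\mathbf q\|\le\frac{\sqrt n+1}{3-\sqrt n}\,\|\Delta\bar{\boldsymbol\mu}\| .$$

*The constant is best possible. For $n=9$, there is a meshed network with two areas and a continuum of equilibria.*

**Proof.** Take $z_0=0$ and $\delta=\|\Delta\bar{\boldsymbol\mu}\|$, and suppose $M=\|\mathbf z\|>0$. Lemma 1(b) gives a bus with $|z_a|=M$ and $z_ap_a>0$, hence $z_a\xi_a\le0$. Lemma 2 with $U=M$ gives $M\le\lambda M+(1+\lambda)\delta$. This is the stated bound, and $\delta=0$ gives uniqueness. The constant equals $\lim_{K\to\infty}\Gamma(n,K)$, so it is sharp by Theorem 1.

For $n=9$, take two relay areas with $\kappa=3$, each having the other's DER bus as its input. Join $a_1$ to bus 0, and set $v_0=0$, $\boldsymbol\mu=\mathbf 0$, and both VAR ranges to $[-1,1]$. Here $g=1$, so $v_{a_1}=-v_{a_2}=x$ defines a GNE for every sufficiently small $x$. ∎

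**Remark 1.** The number nine measures a share of the objective. If bus $i$ has weight $\omega_i>0$ in the voltage cost, the sum preceding (6) acquires the same weights. Lemma 2 then holds with $n$ replaced by $\sum_{i\in\mathcal K_k}\omega_i/\omega_a$. The bus $a$ in the last proof has $p_a\neq0$, so it has a DER. Uniqueness and a finite gain bound therefore persist for areas of any size in which each DER bus carries more than one ninth of the area's weight.

## IV. DISTRIBUTED EQUILIBRIUM-LEARNING

This section shows that the same threshold separates tractable from hard equilibrium computation on general networks.

**Remark 2.** The convergence theorem of [1] assumes that a primal-dual mapping is monotone. The left side of that inequality, [1, Eq. (15)], is affine in the unconstrained multiplier difference. Its coefficient is $(1-\rho)\tilde{\mathbf B}\Delta\mathbf v+(\rho\tilde{\mathbf B}\mathbf B^{-1}-\mathbf I)\Delta\mathbf q$, where $\rho$ is the penalty parameter. For nondegenerate limits, monotonicity thus forces $\rho=1$ and $\tilde{\mathbf B}=\mathbf B$. Networks with tie lines need a different argument.

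### A. Algorithm design

Each bus runs a local controller, and each area adjusts the set points of its own buses. For $j\in\mathcal K_k$, let $\alpha_j=\mathrm{tr}(\mathbf B_{k,k}^{-1})$. Given set points $\mathbf r$, the local law is

$$[\nabla C_j(q_j)+\gamma\alpha_j(v_j-r_j)](q'-q_j)\ge0\qquad\forall q'\in\mathcal Q_j. \tag{13}$$

Together with (1), these are the optimality conditions for minimizing the strongly convex function

$$\tfrac12\mathbf q^T\mathbf B^{-1}\mathbf q+\mathbf q^T(\mathbf B^{-1}\mathbf w-\mathbf r)+\sum_j\frac{C_j(q_j)}{\gamma\alpha_j}$$

over the box. They therefore determine a unique state $(\mathbf v(\mathbf r),\mathbf q(\mathbf r))$. The gradient of the first two terms is $\mathbf v-\mathbf r$. As in [3], [4], small proximal-gradient steps converge to this state using only local voltage measurements.

One *round* consists of the following steps.

1. The local controllers settle at $(\mathbf v(\mathbf r),\mathbf q(\mathbf r))$.
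2. As in [1], area $k$ obtains $\mathbf w_k-\mathbf B_{k,-k}\mathbf v_{-k}=\mathbf B_{k,k}\mathbf v_k-\mathbf q_k$ from its own measurements. It solves (3) and computes $\hat{\boldsymbol\theta}_k=\mathbf B_{k,k}^{-1}(\hat{\mathbf v}_k-\boldsymbol\mu_k)$.
3. It proposes the set points $T_j(\mathbf r)=\hat v_j-\hat\theta_j/\alpha_j$.

No message crosses a tie line. We assume that steps 1 and 2 are carried out exactly.

### B. Convergence analysis

**Lemma 3.** *For all $\mathbf r,\mathbf r'$, we have $\|\mathbf v(\mathbf r)-\mathbf v(\mathbf r')\|\le\|\mathbf r-\mathbf r'\|$. The state at $\mathbf r$ is an $\epsilon$-GNE with $\epsilon=\|\mathbf r-\mathbf T(\mathbf r)\|$. Every GNE is the state at a fixed point of $\mathbf T$, namely $r_j^*=v_j^*-\theta_j^*/\alpha_j$.*

**Proof.** Two solutions of (13) satisfy $\Delta q_j(\Delta v_j-\Delta r_j)\le0$. If $\Delta\mathbf v\ne\mathbf 0$, Lemma 1(b) gives a bus with $|\Delta v_a|=\|\Delta\mathbf v\|$ and $\Delta v_a\Delta q_a>0$. At that bus $|\Delta v_a|\le|\Delta r_a|$, which proves the first claim.

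The best response of area $k$ satisfies (13) with set points $\mathbf T(\mathbf r)$. The same argument, applied to $\hat{\mathbf v}_k-\mathbf v_k(\mathbf r)$ extended by zero, proves the second claim. The third holds because (13) at $\mathbf r^*$ coincides with (4) at the GNE. ∎

**Lemma 4.** *If $n\le9$, then $\|\mathbf T(\mathbf r)-\mathbf T(\mathbf r')\|\le\chi\|\mathbf r-\mathbf r'\|$, where*

$$\chi=\max\Big\{\lambda,\ \max_j\Big(1-\frac1{\alpha_jB_{jj}}\Big)\Big\}\le1 .$$

**Proof.** Fix an area $k$, and put $U=\|\mathbf r-\mathbf r'\|$, $\mathbf X=\mathbf B_{k,k}^{-1}$ and $\alpha=\mathrm{tr}\,\mathbf X$. Inside the area, let $z,p,\xi$ be the differences of $\hat v,\hat q,\hat\theta$. Outside, let $z$ be the difference of the settled voltages, so that $|z_j|\le U$ by Lemma 3. Then (5) holds in the area with $\mathbf d=\mathbf 0$. We must show $|z_j-\xi_j/\alpha|\le\chi U$.

We first reduce to extreme cases by a determinantal argument familiar from weighted least squares [13]. With $\mathbf e=-\mathbf B_{k,-k}\mathbf z_{-k}$, we have $\mathbf z_k=\mathbf X(\mathbf p+\mathbf e)$ and $\boldsymbol\xi=\mathbf X^2(\mathbf p+\mathbf e)$. Since $p_j\xi_j\le0$, there are $\tau_j\in[0,1]$ with

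$$(1-\tau_j)p_j+\tau_j\xi_j=0 .$$

This is a linear system for $\mathbf p$ whose $j$-th equation is affine in $\tau_j$. When $\boldsymbol\tau$ is the indicator of a set $\mathcal S$, its determinant is the principal minor $\det(\mathbf X^2)_{\mathcal S,\mathcal S}>0$. By Cramer's rule and multilinearity, $\mathbf p$ is a convex combination of the solutions at these indicators, with weights proportional to

$$\det(\mathbf X^2)_{\mathcal S,\mathcal S}\prod_{j\in\mathcal S}\tau_j\prod_{j\notin\mathcal S}(1-\tau_j).$$

As $\mathbf z_k$ and $\boldsymbol\xi$ are affine in $\mathbf p$, we may assume that $\xi=0$ on $\mathcal S$ and $p=0$ on $\mathcal R=\mathcal K_k\setminus\mathcal S$.

For $j\in\mathcal S$, Lemma 2 gives $|z_j-\xi_j/\alpha|=|z_j|\le\lambda U\le U$.

On $\mathcal R$ we have $\boldsymbol\xi_{\mathcal R}=\mathbf Y\mathbf z_{\mathcal R}$, where $\mathbf Y=(\mathbf B_{\mathcal R,\mathcal R})^{-1}$ is entrywise nonnegative by Lemma 1(a). The function $f=U-z$ has $Lf=0$ on $\mathcal R$ and is nonnegative at the outside neighbors of $\mathcal R$. Hence $f\ge0$ on $\mathcal R$.

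For $i\in\mathcal R$, apply Lemma 1(a) on $\mathcal R\setminus\{i\}$ to $j\mapsto f_j-f_iY_{ji}/Y_{ii}$, with $Y_{ji}=0$ for $j\notin\mathcal R$. This gives $Y_{ji}f_i\le Y_{ii}f_j$. Summing over $i$ and using $\mathbf Y\preceq\mathbf X_{\mathcal R,\mathcal R}$,

$$(\mathbf Y\mathbf f_{\mathcal R})_j\le\mathrm{tr}(\mathbf Y)f_j\le\alpha f_j. \tag{14}$$

Consequently, for $j\in\mathcal R$,

$$U-\Big(z_j-\frac{\xi_j}{\alpha}\Big)=f_j+\frac{U(\mathbf Y\mathbf 1)_j-(\mathbf Y\mathbf f_{\mathcal R})_j}{\alpha}\ge\frac{UY_{jj}}\alpha\ge\frac{U}{\alpha B_{jj}} .$$

Reversing all signs gives the matching lower bound. ∎

**Theorem 3.** *Consider any connected network, let $\mathbf v^*$ be the voltage at a GNE, and put $E=\|\mathbf v^*-\boldsymbol\mu\|$. Start from $\mathbf r^{(0)}=\boldsymbol\mu$ and perform exact rounds.*

*i) If $n\le8$, then $\chi<1$, and the update $\mathbf r^{(t+1)}=\mathbf T(\mathbf r^{(t)})$ gives $\|\mathbf v(\mathbf r^{(t)})-\mathbf v^*\|\le2E\chi^t$. If only some areas update in each round, the same bound holds after $t$ consecutive periods in each of which every area updates.*

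*ii) If $n\le9$, then under the update $\mathbf r^{(t+1)}=\frac12[\mathbf r^{(t)}+\mathbf T(\mathbf r^{(t)})]$ the states converge to a GNE. The state at $\mathbf r^{(t)}$ is an $\epsilon$-GNE with $\epsilon=8E/\sqrt{\pi t}$.*

**Proof.** The argument for (14), with $\mathcal R=\mathcal K_k$ and $f\equiv1$, shows that the row sums of $\mathbf B_{k,k}^{-1}$ are at most its trace. So the fixed point of Lemma 3 satisfies $\|\mathbf r^*-\boldsymbol\mu\|\le2E$.

For i), an area that updates has set-point error at most $\chi\|\mathbf r-\mathbf r^*\|$ afterwards, by Lemma 4. The overall error therefore never increases, and it shrinks by the factor $\chi$ in each period. Lemma 3 transfers the bound to voltages.

For ii), we use a theorem of Baillon and Bruck, in the form of [14, Theorem 1]. For a nonexpansive self-map $T$ of a convex set of diameter $D$ in a normed space, the iteration $x_{t+1}=(x_t+Tx_t)/2$ satisfies $\|x_t-Tx_t\|\le2D/\sqrt{\pi t}$. Apply this to the ball of radius $2E$ about $\mathbf r^*$ and use Lemma 3.

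The iterates are bounded and their residuals vanish, so a subsequence converges to a fixed point. The distance to that fixed point is nonincreasing, so the whole sequence converges. ∎

The factor $\chi$ depends only on $n$ and on the lines incident to individual areas. It does not otherwise depend on $N$, $K$, the costs or the limits. Theorem 3 counts rounds; the settling time within a round does depend on the network.

### C. Hardness for areas of ten buses

We reduce from PURE-CIRCUIT [15]. An instance is a circuit, possibly cyclic, in which every node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following rules.

- NOR outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- NOT negates its input if that input is in $\{0,1\}$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if it is in $\{0,1\}$.

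Finding a solution is PPAD-complete, even if every node is the input of exactly one gate [15, Corollary 2.3].

**Theorem 4.** *Computing a $10^{-3}$-GNE of a meshed network whose areas have ten buses is PPAD-hard. This holds even if $C_j\equiv0$, all numerical data come from a fixed finite set of rationals, and every feasible state has $\|\mathbf v-\boldsymbol\mu\|\le2$.*

**Proof.** Use relay areas with $n=10$ and $\kappa=3$, so that $g=27/25$. Let $v_0=0$ and $\gamma=1$. Join every DER bus to bus 0 with weight $\beta=14000$, and give it the range $[-\beta,\beta]$. Each area has a *bias* $\nu=(1+g)m\in\{0,\pm\frac12\}$. In the wiring below, each DER bus is an input of at most two areas.

Every feasible state has $\|\mathbf v\|\le1$. Indeed, if $\mathbf v\ne\mathbf 0$, the bus $a$ given by Lemma 1(b) has $q_a\ne0$. It is therefore a DER bus, and $\beta\|\mathbf v\|\le|q_a|\le\beta$. Since $|m|<1$, we also have $\|\mathbf v-\boldsymbol\mu\|\le2$.

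In problem (3), we have $q_a=(\beta+b)v_a-b\zeta$, where $b\le\frac34+6$ and $\zeta\in[-1,1]$ is an average of outside voltages. The interval allowed for $v_a$ thus has endpoints within $2b/\beta<10^{-3}$ of $\pm1$. By (7), every $10^{-3}$-GNE satisfies

$$\big|v_a-\mathrm{sat}(\nu-1.08\,\bar v)\big|\le0.002 \tag{15}$$

in each area, where sat is the projection onto $[-1,1]$.

An *amplifier* is one area of bias $\nu$ followed by a chain of 14 or 15 single-input areas of bias 0. Its *drive* is the value of $\nu-1.08\bar v$ in the first area, and its output is the last DER voltage.

Suppose the drive has modulus at least $0.4$. By (15), the first DER voltage has the same sign and modulus at least $0.398$. Each later area reverses the sign and turns a modulus $x\ge0.398$ into at least $\min\{1.07x,\,0.998\}$. Since $0.398\cdot1.07^{14}>1$, the output has modulus at least $0.9$. It has the sign of the drive for length 14 and the opposite sign for length 15.

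Represent each circuit node by an amplifier output. Read a voltage at least $0.9$ as 1, a voltage at most $-0.9$ as 0, and any other voltage as $\bot$.

For NOR and NOT, use bias $-\frac12$ and length 14, with the gate's inputs as the inputs of the first area. If all inputs are 0, the drive is at least $0.472$. If some input is 1, then $\bar v\ge-0.05$ and the drive is at most $-0.446$. Both rules are satisfied.

For PURIFY, attach two amplifiers of length 15 to the input, with biases $\frac12$ and $-\frac12$. If the input is 1, both drives are at most $-0.472$. If it is 0, both are at least $0.472$. In either case both outputs copy the input. The two drives always differ by 1, so at least one output is always in $\{0,1\}$.

The network is connected and has size linear in that of the circuit. Every $10^{-3}$-GNE yields a solution of the circuit. ∎

For $n\le9$, the same task takes polynomial time. With $E\le2$, Theorem 3(ii) needs a fixed number of rounds, and with zero costs each round consists of convex quadratic programs.

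## V. NUMERICAL ILLUSTRATION

Table I evaluates the formula of Theorem 1. The values are closed-form worst cases, not simulations.

TABLE I. THE WORST-CASE GAIN $\Gamma(n,K)$ ON RADIAL NETWORKS (ROUNDED).

| | $n=4$ | $n=9$ | $n=16$ | $n=25$ |
|---|---|---|---|---|
| $K=5$ | 2.91 | 10 | 33 | 93 |
| $K=10$ | 3.00 | 20 | 283 | 3069 |
| $K=20$ | 3.00 | 40 | 16621 | 3145725 |

On a relay chain of ten areas with 25 buses each, a shift of $10^{-4}$ p.u. at the substation moves the last DER voltage by $0.1024$ p.u., if the VAR limits permit. If all communication links are removed, (9) shows that no voltage moves by more than $10^{-4}$ p.u.

The effect does not need extreme line data. Reactances in the relay chain differ only by the factor $\sqrt n$. Amplification also occurs with identical lines. Take $\kappa=1$, attach eleven leaves to the hub, and insert one bus without a DER between the hub and the DER. The calculation leading to (7) gives this 14-bus area the gain $26/25$.

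## VI. CONCLUSIONS AND FUTURE WORK

For the linearized semi-local voltage control game, we determined the exact worst-case gain of the equilibrium on radial networks. It changes from bounded to exponential at nine buses per area. On meshed networks, nine is also the first size at which uniqueness can fail, and the last size before approximate equilibrium computation becomes PPAD-hard.

These are worst-case statements, and a particular network with larger areas may behave well. It remains to choose partitions with small gain for a given feeder, to analyze the algorithm when the local controllers do not fully settle, and to determine how the threshold changes under AC power flow.
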